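# Renormalized Rényi entropy of self-similar multifractals: fixed grids and arbitrary overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite part of Rényi's entropy for self-similar measures on $\mathbb R^d$ that are not carried by a hyperplane. The entropy is computed on a fixed cubic grid of mesh $l$, the order $q\ge0$ is arbitrary, and no separation condition is imposed. We subtract $D_q\ln(1/l)$, where $D_1$ is the true information dimension and $D_q$, $q\neq1$, is the dimension predicted by the weights and contraction ratios. The remainder either tends to $-\infty$ or approaches a continuous almost periodic function of $\ln l$ that does not depend on the offset of the grid. The approach is uniform for non-lattice systems and holds in the mean over scales for all systems. For non-lattice systems with finite rotation group the function is constant. The finite alternative holds under the open set condition. For ratios below $1/2$ and an explicit range of orders, it also holds for almost all translations. This proves, with the necessary corrections, the renormalization formula of Jizba and Arimitsu for these measures. Their identification of the finite part with the Shannon entropy of a single unifractal fails in general, but holds after an average over the order.

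## I. Introduction

The usual way to measure the information content of a multifractal is to lay a grid over it and evaluate Rényi's entropy of the cell probabilities. As the mesh $l$ shrinks, the result diverges like a multiple of $\ln(1/l)$, and the multiple is a generalized dimension. For a smooth density, what remains after subtracting this divergence is the differential entropy [2]. This paper asks what remains for a singular distribution.

Jizba and Arimitsu [1] based their thermodynamics of multifractals on the expansion
$$
\mathcal I_q=\frac{\tau(q)}{q-1}\ln\frac1l+\mathcal I_q^{\,r}+o(1),\tag{1.1}
$$
in which $\mathcal I^r_q$ is the renormalized entropy. Their derivation (Section IV A and Appendices D and F of [1]) takes for granted that the normalized box counts and moment sums converge. This does not follow from the existence of the dimensions, and it can fail.

Later work falls into two groups. The first concerns the leading coefficient. The dimensions of a self-similar measure exist without any separation condition [3, 4]. They have been computed for large classes of overlapping systems [5, 6, 7], and at $q=1$ on the line in recent preprints [8]. These results do not give the constant term.

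The second group begins with Lalley's use of the renewal theorem [9]. It gives constant terms for covering and packing numbers, parallel volumes [10, 11], mean quadratic variations [12], and covering and packing moments [13, 14]. Olsen's theorem [13] is the closest to (1.1). These works assume the open set condition, and the quantities they treat are invariant under translations. A grid sum is not invariant, since every small copy of the fractal sits differently in the grid. We know of no earlier proof of (1.1) on a fixed grid even for a non-lattice Cantor set.

We remove both restrictions. In Section II we isolate the error caused by overlaps. It has a fixed sign, and its value on any one grid is bounded by its average over coarser grids. At $q=1$ this is true even when overlaps lower the dimension. In Section III we prove a renewal theorem on the space of grids and deduce the main result, Theorem 1. The equidistribution of offsets needed there adapts the method by which Li and Sahlsten [15] and Rapaport [16] proved Fourier decay.

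Section IV gives conditions for the finite part to be finite, shows that it really oscillates for lattice systems, and returns to thermodynamics. Section V lists what is left open. The longer proofs are in five appendices.

## II. Rényi's entropy of self-similar distributions

### A. Measures, dimensions and grids

Let $S_i(\xi)=r_iO_i\xi+b_i$, $i=1,\dots,N$, with $0<r_i<1$ and $O_i\in O(d)$. Let $p_i>0$ sum to one, and let $\mu=\sum_ip_iS_i\mu$ be the self-similar probability measure. **We assume throughout that its support $K$ lies in no hyperplane.** Then $\mu$ vanishes on every hyperplane, whatever the positive weights [16, Section 2].

For a word $w=w_1\cdots w_n$ write $S_{w_1}\circ\dots\circ S_{w_n}(\xi)=S_w(\xi)=r_wO_w\xi+b_w$. Put $p_w=\prod_kp_{w_k}$, $t_w=-\ln r_w$ and $t_+=\max_it_i$. If the letters of $\omega=\omega_1\omega_2\cdots$ are independent with law $p$, then $X=\lim_n b_{\omega|n}$ has law $\mu$. Logarithms are natural, $\mathcal H$ is Shannon's entropy, and $C,c$ are positive constants that may change from line to line.

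Define the concave analytic function $\tau$ by $\sum_ip_i^qr_i^{-\tau(q)}=1$. For the order $q\geq0$ under consideration put
$$
\nu_i=p_i^qr_i^{-\tau(q)},\qquad \chi=\sum_i\nu_it_i,\qquad f(q)=q\tau'(q)-\tau(q)=\frac{\mathcal H(\nu)}{\chi}.
$$
Let $\mu_q$ be the self-similar measure with weights $\nu_i$. We use the dimensions
$$
D_q=\frac{\tau(q)}{q-1}\quad(q\ne1),\qquad D_1=\frac{I(\omega_1;X)}{\chi},\tag{2.1}
$$
where $I$ is mutual information. Feng and Hu [4] proved that $\mu$ is exact dimensional of dimension $D_1$, whatever the overlaps. Thus $D_1$ is the true information dimension, and it may be smaller than $\tau'(1)$.

Let $L=\mathbb R\times O(d)$ be the product group with a bi-invariant product metric. For $x=(t,O)\in L$ write $t(x)=t$. A *grid* $\Gamma=(x,y)$, with offset $y\in\mathbb T^d$, is the partition into the cells
$$
Q=l\,O\big(k+y+[0,1)^d\big),\qquad k\in\mathbb Z^d,\quad l=e^{-t}.
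$$
With $g_w=(t_w,O_w)$, the preimage of a grid is the grid
$$
S_w^{-1}\Gamma=\big(g_w^{-1}x,\;y-e^tO^{-1}b_w\big).\tag{2.2}
$$
The partition function and Rényi's entropy are
$$
Z_q(\Gamma)=\sum_{Q:\,\mu(Q)>0}\mu(Q)^q,\qquad \mathcal I_q(\Gamma)=\frac{\ln Z_q(\Gamma)}{1-q},\qquad \mathcal I_1(\Gamma)=-\sum_Q\mu(Q)\ln\mu(Q).
$$
Splitting each outcome into at most $n$ parts raises a Rényi entropy by an amount in $[0,\ln n]$. Passing to the common refinement of two grids therefore gives
$$
\mathcal I_q(\Gamma)-\mathcal I_q(\Gamma')=O(1)\quad\text{whenever }t-t'=O(1).\tag{2.3}
$$

### B. Some observations about overlaps

On functions of grids define
$$
P\varphi(\Gamma)=\sum_i\nu_i\,\varphi(S_i^{-1}\Gamma),\qquad U\varphi(\Gamma)=\sum_{n\ge0}P^n\varphi(\Gamma)=\sum_w\nu_w\,\varphi(S_w^{-1}\Gamma).
$$
These operators also act on functions of $x$ alone. A bar denotes the average over $y$, and by (2.2) this average commutes with $P$ and $U$. A sequence $\omega$ has only boundedly many prefixes $w$ with $t_w$ in a given unit interval. Hence
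$$
\sup|U\varphi|\le C\sum_{n\in\mathbb Z}\ \sup_{n\le t\le n+1}|\varphi|.\tag{2.4}
$$

The quantity we must control, and its defect, are
$$
F=\begin{cases}e^{\tau(q)t}Z_q,&q\ne1,\\ \mathcal I_1-D_1t,&q=1,\end{cases}\qquad z=F-PF,\qquad z_n^*=\sup_{n\le t\le n+1}|z|.
$$
For $q\neq1$ we have $\mathcal I_q-D_qt=\ln F/(1-q)$. Put $\sigma=1$ for $q>1$ and $\sigma=-1$ for $q\le1$. Call a Borel function of grids *regular* if it is locally bounded and, for every $x$, is continuous at $(x,y)$ for almost every $y$.

**Lemma 1.** *Let $q\ge0$ and $c_0=\ln(2\sqrt d)$.*

*(a) $\sigma z\ge0$ on every grid.*

*(b) $z_n^*\le C\,|\bar z(x')|$ for every $x'$ with $n-c_0-t_+\le t(x')\le n-c_0$.*

*(c) $F$ is regular.*

The proof is in Appendix A. Part (b) replaces the estimates on the contact between pieces for which the open set condition is normally used.

## III. Renormalization of Rényi's entropy

### A. The renormalization theorem

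Let $G$ be the closed subgroup of $L$ generated by $g_1,\dots,g_N$. The space $G\backslash L$ is compact. The projection of $G$ to $\mathbb R$ is either $\mathbb R$ or a group $h\mathbb Z$. The system is called *non-lattice* in the first case and *lattice* in the second.

**Theorem 1.** *Let $\mu$ be any self-similar measure on $\mathbb R^d$ whose support lies in no hyperplane. Let $q\ge0$ and let $D_q$ be given by (2.1). Exactly one of the following holds.*

*(A) $\mathcal I_q(\Gamma)-D_qt\to-\infty$ as $t\to\infty$, uniformly in $O$ and $y$.*

*(B) There is a continuous function $R_q:L\to\mathbb R$, with $R_q(gx)=R_q(x)$ for all $g\in G$, such that*
$$
\varepsilon(t,O)=\sup_y\big|\mathcal I_q(t,O,y)-D_qt-R_q(t,O)\big|
$$
*is bounded for $t\ge1$ and satisfies*
$$
\lim_{T\to\infty}\ \sup_O\int_T^{T+1}\varepsilon(t,O)\,dt=0.\tag{3.1}
$$
*If the system is non-lattice, then moreover*
$$
\lim_{t\to\infty}\ \sup_O\varepsilon(t,O)=0.\tag{3.2}
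$$

In case (B) we call the order $q$ *renormalizable*. Then $D_q$ is the true generalized dimension. Two consequences answer the question raised by (1.1).

(i) Suppose that $G\supset\mathbb R\times\{1\}$. Then $R_q$ does not depend on $t$. So for each orientation the limit
$$
\mathcal I_q^{\,r}=\lim_{l\to0}\Big(\mathcal I_q(\Gamma)-D_q\ln\frac1l\Big)\in[-\infty,\infty)\tag{3.3}
$$
exists, uniformly in the offset and independently of it. This applies to every non-lattice system whose $O_i$ generate a finite group, and in particular to every non-lattice system on the line. Indeed, in the non-lattice case the Lie group $G$ contains a one-parameter subgroup $(s,e^{sA})$ with $A$ skew-symmetric, and finiteness forces $A=0$.

(ii) For every system, every fixed $O$ and every measurable choice of offsets $y(t)$, the mean
$$
\frac1T\int_0^T\big(\mathcal I_q(t,O,y(t))-D_qt\big)\,dt
$$
converges in $[-\infty,\infty)$ to a value independent of the offsets. The reason is that translation in $t$ acts by isometries on the compact space $G\backslash L$. Hence $R_q(\cdot,O)$ is almost periodic and has a mean value.

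### B. Renewal on the space of grids

The group $G$ has a bi-invariant metric, so it is unimodular. Normalize its Haar measure $dg$ so that its projection to $\mathbb R$ is Lebesgue measure, or $h$ times counting measure on $h\mathbb Z$. For a regular $\varphi$ of compact support, $\bar\varphi$ is continuous by dominated convergence. Therefore
$$
\langle\varphi\rangle(x)=\frac1\chi\int_G\bar\varphi(gx)\,dg
$$
is continuous and $G$-invariant. It obeys the same bound (2.4) as $U\varphi$.

**Lemma 2.** *Let $\varphi$ be regular with compact support, and put $\Delta(x)=\sup_y|U\varphi(x,y)-\langle\varphi\rangle(x)|$. The following limits hold uniformly in $O$.*

*(a) $U\bar\varphi(t,O)-\langle\varphi\rangle(t,O)\to0$ as $t\to\infty$.*

*(b) $\int_T^{T+1}\Delta(t,O)\,dt\to0$ as $T\to\infty$.*

*(c) If the system is non-lattice, $\Delta(t,O)\to0$ as $t\to\infty$.*

Part (a) is the renewal theorem on $G$. It is known (see [16, Section 3]), and Appendix B proves the uniform version we need. Parts (b) and (c) are proved in Appendix C.

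Fix a continuous non-increasing function $\theta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\theta_T(t)=\theta(t-T)$ and
$$
\kappa(t)=\theta(t)-\sum_i\nu_i\,\theta(t+t_i).
$$
Then $0\le\kappa\le1$, $\kappa$ vanishes outside $[-t_+,1]$, and $\int_G\kappa(t(g))\,dg=\chi$. If $u$ is continuous on $L$ and vanishes for very negative $t$, invariance of $dg$ gives
$$
\int_G\big[\theta_T\,(u-Pu)\big](gx)\,dg=\int_Gu(gx)\,\kappa\big(t(gx)-T\big)\,dg.\tag{3.4}
$$

### C. Proof of Theorem 1

Put $F^+=(1-\theta)F$, $\zeta=F^+-PF^+$ and $T_0=1+t_+$. The function $\zeta$ is regular, vanishes for $t\le0$, and equals $z$ for $t\ge T_0$. At each grid $P^nF^+$ vanishes for large $n$, so $F^+=U\zeta$. Thus for $t\ge1$ and $T\ge T_0$,
$$
F=U(\theta_T\zeta)+U\big((1-\theta_T)z\big).\tag{3.5}
$$
Lemma 2 applies to $\theta_T\zeta$. By (3.4), the corresponding limit function is
$$
m_T(x):=\langle\theta_T\zeta\rangle(x)=\frac1\chi\int_G\bar F(gx)\,\kappa\big(t(gx)-T\big)\,dg.\tag{3.6}
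$$
By Lemma 1(a), $\sigma m_T$ is non-decreasing in $T$, and $\sigma$ times the last term of (3.5) is non-negative.

*Suppose first that $\sum_{n\ge0}z_n^*=\infty$.* We have
$$
\chi\,\sigma\,(m_T-m_{T_0})(x)\ge\int_{T_0+1\le t(gx)\le T}|\bar z(gx)|\,dg.
$$
For each window in Lemma 1(b), the set of $g$ with $t(gx)$ in that window has Haar measure at least $t_+$. The windows have bounded overlap. So the right side tends to infinity with $T$, uniformly in $x$.

By (3.5) and Lemma 2(a), $\sigma\bar F\to\infty$ as $t\to\infty$, uniformly in $O$. For $q<1$ this is impossible, because $F\ge0$. For $q\ge1$, (2.3) transfers the divergence from $\bar F$ to $F$, and we obtain (A).

*Suppose now that $\sum_{n\ge0}z_n^*<\infty$.* By (2.4), $F$ is bounded for $t\ge1$, and the last term of (3.5) tends to zero as $T\to\infty$, uniformly over all grids. Likewise $m_T$ converges uniformly to a continuous $G$-invariant function $m$. Apply Lemma 2 for fixed $T$ and then let $T\to\infty$. This shows that $\bar F-m\to0$ uniformly as $t\to\infty$. It also shows that $\sup_y|F-m|$ tends to zero in the sense of (3.1), and in the sense of (3.2) for non-lattice systems.

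For $q=1$ this is (B) with $R_1=m$. For $q>1$ we have $m\ge m_{T_0}>0$. For $q<1$ we have $m\geq0$. If $m(x_0)=0$, then $\bar F\to0$ along the orbit $Gx_0$. This orbit meets every $t$-window of length $t_+$, so (2.3) gives $F\to0$ uniformly, which is (A).

In the remaining cases $q\ne1$ and $m>0$ everywhere. By compactness $m\ge c$, and by (2.3) also $F\ge c$ for $t\ge1$. The logarithm is Lipschitz on the range involved, so (B) holds with
$$
R_q=\frac{\ln m}{1-q}.\qquad\square
$$

The proof also identifies the finite part. It is the decreasing limit of $\ln m_T/(1-q)$, or of $m_T$ when $q=1$. By (3.6), each of these upper bounds involves only a bounded range of scales.

## IV. Rényi's parameter and the finite part

### A. Which orders are renormalizable

By Theorem 1, it is enough to bound $\mathcal I_q-D_qt$ from below along one sequence of grids with $t\to\infty$. For $l<1$ let $W_l$ be the set of words $w$ with $r_w\le l$ all of whose proper prefixes have ratio greater than $l$.

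The *open set condition* asks for a non-empty open set that contains its images under the $S_i$, these images being disjoint. It implies that a cell of mesh $l$ meets $S_wK$ for boundedly many words $w\in W_l$ [17]. The *weak separation condition* asks only that these words give boundedly many distinct maps $S_w$. It allows exact overlaps, as in Bernoulli convolutions with a Pisot parameter.

Put $\delta_q=f(q)$ for $0\le q\le1$ and $\delta_q=D_q$ for $q>1$.

**Theorem 2.** *Assume, as always, that $K$ lies in no hyperplane.*

*(a) Under the open set condition every $q\ge0$ is renormalizable. Under the weak separation condition $q=1$ is renormalizable.*

*(b) Fix $q\geq0$, the weights, the $O_i$ and ratios $r_i<1/2$. Suppose that $\delta_q<d$, and that either $q\le2$ or $d=1$. Then $q$ is renormalizable for Lebesgue almost every $(b_1,\dots,b_N)$ for which $K$ lies in no hyperplane.*

*(c) If $q\ne1$ and $\delta_q>d$, then $q$ is not renormalizable.*

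The proof is in Appendix D. The threshold $\delta_q=d$ is the one known for the leading coefficient [7, 18]. Part (b) goes beyond part (a), since in overlapping families the open set condition can fail on a set of parameters of positive measure [19].

### B. Lattice systems

Neither qualification made for lattice systems can be dropped. First, (3.1) cannot be replaced by (3.2). Take the middle-third Cantor measure with equal weights and $l=3^{-n}$. The offset $0$ gives $2^n$ cells of equal mass, while the offset $1/2$ gives $2^{n+1}$. The two entropies differ by $\ln2$ for every $n$ and $q$.

Second, $R_q$ really oscillates.

**Proposition 3.** *Let $d=1$, let the sets $S_iK$ be disjoint, and let the system be lattice. The orders for which $R_q$ is constant in $t$ have no accumulation point in $[0,\infty)$. For every other order the limit (3.3) fails to exist, however the offsets are chosen.*

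This is proved in Appendix E, starting from the gap argument familiar from Minkowski measurability [10, 20]. For separated Cantor measures on the line, therefore, (1.1) holds at all orders $q\ge0$ if and only if the system is non-lattice.

### C. Thermodynamic formalism and the zooming distribution

The canonical ensemble of [1] is the zooming (escort) distribution $\varrho_Q(q)=\mu(Q)^q/Z_q$ on the cells of positive mass. We regard it as a measure by placing the mass $\varrho_Q(q)$ at any point of $Q$.

**Proposition 4.** *Let the system be non-lattice and let $q\neq1$ be renormalizable. Then $\varrho(q)\to\mu_q$ weakly along every sequence of grids with $l\to0$. If also $q>0$ and $\mathcal F$ is a continuous probability density with respect to $\mu$, then the Rényi entropy of $\mathcal F\mu$ on the grid $(x,y)$ is*
$$
D_qt+R_q(x)+\frac1{1-q}\ln\int\mathcal F^q\,d\mu_q+o(1).\tag{4.1}
$$

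*Proof.* Fix $n$. The numbers $\mu(Q)^q-\sum_{|w|=n}\big(p_wS_w\mu(Q)\big)^q$, with $0^0=0$, all have the same sign. Their sum is $e^{-\tau t}(F-P^nF)$. This is $o(Z_q)$, by (3.2) and the $G$-invariance of $m$.

So $\varrho(q)$ is within $o(1)$, in total variation, of a sum of measures indexed by the words of length $n$. The measure indexed by $w$ lives on cells meeting $S_wK$. Its mass is $\nu_wF(S_w^{-1}\Gamma)/F(\Gamma)$, which tends to $\nu_w$. Letting $n\to\infty$ gives the weak convergence.

Finally, $\sum_Q(\mathcal F\mu)(Q)^q=Z_q\big(\int\mathcal F^q\,d\varrho(q)+o(1)\big)$ by uniform continuity, the points being chosen in $K$. This gives (4.1). $\square$

Under the open set condition and with $p_i=r_i^{D_0}$, the measure $\mu_q=\mu$ is normalized Hausdorff measure. Then (4.1) is the formula of [1] for a continuous density on a fractal, with the additional term $R_q$.

It is further asserted in [1, Section IV C] that $\mathcal I^r_q$ is the renormalized Shannon entropy of the unifractal selected by $q$, namely $\lim\,[\mathcal H(\varrho(q))-f(q)t]$. This is false in general.

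**Proposition 5.** *Let $d=1$, let the sets $S_iK$ be disjoint, let the system be non-lattice, and take $p_i=r_i^{D}$ with $D=D_0$. For every $q>0$, $q\neq1$, the quantity $\mathcal H(\varrho(q))-f(q)t$ does not tend to $\mathcal I^r_q$ along the grids with zero offset.*

*Proof.* Here $f(q)=D_q=D\in(0,1)$, and $\mathcal I_q^r$ is finite. A direct calculation gives
$$
\mathcal H(\varrho(q))-\mathcal I_q=\frac q{1-q}\sum_Q\varrho_Q\ln\frac{\varrho_Q}{\mu(Q)}.
$$
Suppose that this tends to zero. Pinsker's inequality gives $\sum_Q\mu(Q)\,|\mu(Q)^{q-1}/Z_q-1|\to0$. By (3.3), $\mu(Q)/l^D$ then tends in $\mu$-probability to the constant $e^{-\mathcal I_q^r}$.

Fix $\eta>0$, and call a cell good if this ratio is within a factor $1\pm\eta$ of the constant. Compare the meshes $l$ and $l/2$. For small $l$, some good cell of mesh $l$ has all but a fraction $\eta$ of its mass in good halves. If it has $j$ good halves, then $1=j2^{-D}+O(\eta)$. Since $1<2^D<2$, this is impossible for small $\eta$. $\square$

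The correct relation involves all the unifractals between $1$ and $q$. Differentiation in $u$ gives $(-\ln Z_u/u)'=\mathcal H(\varrho(u))/u^2$ and $(\tau(u)/u)'=f(u)/u^2$. The first formula is the known description of Rényi's entropy as a difference quotient of free energy [21]. Hence, for $q>0$ and $q\ne1$,
$$
\mathcal I_q-D_qt=\frac q{q-1}\int_1^q\big[\mathcal H(\varrho(u))-f(u)t\big]\frac{du}{u^2}.\tag{4.2}
$$
The right side is the uniform average over the temperature $1/u$ between $1$ and $1/q$. Theorem 1 gives its asymptotics. In particular, it tends to $\mathcal I^r_q$ whenever (3.3) applies.

## V. Final remarks

For self-similar measures not carried by a hyperplane, neither overlaps nor the use of a fixed grid obstruct renormalization. Overlaps can only send the finite part to $-\infty$. Otherwise its dependence on scale and orientation is governed by the group $G$.

Some questions are not settled here. At $q=1$ our theorem always uses the true dimension. At $q\neq1$, if overlaps push the true dimension below $\tau(q)/(q-1)$, we are in case (A), and we make no claim about subtracting the smaller dimension instead. Theorem 2 leaves open the critical case $\delta_q=d$, and typical translations when $q>2$ and $d\ge2$. Finally, it would be natural to ask whether (3.2) can fail only for the Pisot-type systems classified in [16].

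## Appendix A

Here we prove Lemma 1. Put $\mu^{(i)}=p_iS_i\mu$.

*(a)* For $q\ne1$, the definition of $\nu_i$ gives $PF=e^{\tau t}\sum_Q\sum_i\mu^{(i)}(Q)^q$, with $0^0=0$. Therefore
$$
\sigma z(\Gamma)=e^{\tau(q)t}\sum_QE(Q),\tag{A1}
$$
where
$$
E(B)=\sigma\Big[\Big(\sum_i\mu^{(i)}(B)\Big)^q-\sum_i\mu^{(i)}(B)^q\Big].
$$
The function $\sigma[(\sum a_i)^q-\sum a_i^q]$ vanishes at $a=0$ and is non-decreasing in each $a_i\geq0$. For $q>0$ this follows by differentiation, and for $q=0$ it is clear. So $E$ is non-negative and monotone under inclusion.

For $q=1$, let $\rho(\xi)$ be the conditional law of $\omega_1$ given $X=\xi$, and let $\rho_B$ be its $\mu$-average over $B$. Put
$$
E(B)=\mu(B)\,\mathcal H(\rho_B)-\int_B\mathcal H(\rho)\,d\mu ,
$$
with $E(B)=0$ if $\mu(B)=0$. By concavity of $\mathcal H$, the set function $E$ is non-negative and superadditive, hence monotone. Let $Q(X)$ be the cell containing $X$. Given $\omega_1=i$, the point $X$ has law $S_i\mu$. Consequently
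$$
z=I(\omega_1;Q(X))-D_1\chi=\mathcal H(\omega_1|X)-\mathcal H(\omega_1|Q(X))=-\sum_QE(Q).\tag{A2}
$$
Since $\tau(1)=0$, formula (A1) holds in this case too.

*(b)* Let $\Gamma$ have $n\le t\le n+1$, and let $\Gamma'=(x',y')$ have mesh $l'$. Then $2\sqrt d\le l'/l\le C$. A cell of $\Gamma$ has diameter at most $l'/2$. For uniformly random $y'$ it therefore lies in a single cell of $\Gamma'$ with probability at least $2^{-d}$. A cell of $\Gamma'$ contains at most $(l'/l)^d$ cells of $\Gamma$. By monotonicity of $E$,
$$
\sum_{Q\in\Gamma}E(Q)\le(2l'/l)^d\int_{\mathbb T^d}\sum_{Q'\in\Gamma'}E(Q')\,dy'.
$$
Together with (A1) this proves (b).

*(c)* The number of cells meeting $K$ is locally bounded. Since $\mu$ vanishes on hyperplanes, each cell mass depends continuously on the grid. So $F$ is continuous for $q>0$.

For $q=0$, a cell has positive mass exactly when its interior meets $K$. Thus $F$ is continuous at $\Gamma$ unless some closed cell meets $K$ only in its boundary. Fix $x$, let $B=lO[0,1]^d$, and let $\mathcal N$ be the set of $\xi$ for which $\xi+B$ touches $K$ in this way. If $\xi\in\mathcal N$ and $\xi'\in K\cap(\xi+B)$, then the open cube $\xi'-\operatorname{int}B$ misses $\mathcal N$ and has $\xi$ in its closure. So no point of $\mathcal N$ is a density point, and $\mathcal N$ is Lebesgue null. $\square$

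## Appendix B

We prove Lemma 2(a), that is, $U\psi-\langle\psi\rangle\to0$ uniformly for $\psi\in C_c(L)$. We follow the classical route through bounded harmonic functions [22].

*Step 1. For each $\eta>0$ there is $T$ such that every $g\in G$ with $t(g)\ge T$ is within $3\eta$ of some $g_w$.*

Choose finitely many products $\gamma_0=1,\gamma_1,\dots$ of the $g_i^{\pm1}$ that are $\eta$-dense in $G\cap\{0\le t\le t_1\}$. Let $M\ge1$ bound their lengths. By compactness there is $n\ge1$ such that each $g_i^n$ is within $\eta/(NM)$ of the central element $(nt_i,1)$.

In $\gamma_j$ replace each $g_i^{-1}$ by $g_i^{-1}g_i^n$. Append further factors $g_i^n$ until exactly $M$ have been inserted for each $i$. The result is an element $g_{w(j)}$ within $\eta$ of $(nM\sum_it_i,1)\gamma_j$, and hence within $2\eta$ of $g_{w(0)}\gamma_j$.

Every $g\in G$ with $t(g)\ge t_{w(0)}$ has the form $g_1^kg_{w(0)}\gamma$, with $k\ge0$, $\gamma\in G$ and $0\le t(\gamma)\le t_1$. It is therefore within $3\eta$ of some $g_1^kg_{w(j)}$.

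*Step 2. A bounded, uniformly continuous, real solution of $u=Pu$ is constant on each orbit $Gx$.*

Let $u^*$ be the supremum of $u$ on the orbit. Since $u=P^ku$ for all $k$, there are points $x_n$ of the orbit with $t(x_n)\to-\infty$ and $u(x_n)\to u^*$. For each word $w$,
$$
u(x_n)\le\nu_wu(g_w^{-1}x_n)+(1-\nu_w)u^*,
$$
so $u(g_w^{-1}x_n)\to u^*$.

Fix $\eta>0$. By Step 1, compactness and uniform continuity, there is $T$ such that, for large $n$, $u\ge u^*-\eta$ on the part of the orbit where $T\le t(x_n)-t\le T+t_+$. At any point of the orbit with larger $t$, iterating $u=Pu$ expresses $u$ as an average of its values on this slab. Letting $n\to\infty$ gives $u\ge u^*-\eta$ on the whole orbit.

*Step 3.* Let $u=U\psi$, with $\psi$ real. By (2.4), $u$ is bounded and uniformly continuous. Take $x_n=(T_n,O_n)$ with $T_n\to\infty$. Along a subsequence, $O_n\to O$ and $u(\cdot+T_n,\cdot)\to u_\infty$ locally uniformly. Since $u-Pu=\psi$, we have $u_\infty=Pu_\infty$. For large $n$, (3.4) with $T=T_n$ gives
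$$
\chi\langle\psi\rangle(x_n)=\int_Gu(gx_n)\,\kappa(t(g))\,dg.
$$
By Step 2 the right side tends to $\chi u_\infty(0,O)=\chi\lim u(x_n)$. As the sequence $x_n$ was arbitrary, the assertion follows. $\square$

## Appendix C

Here we prove parts (b) and (c) of Lemma 2.

*Reduction.* Let $\varphi$ be real, regular and compactly supported. Choose continuous functions $\varphi_n^+$ decreasing to its upper semicontinuous envelope and $\varphi_n^-$ increasing to its lower one, all supported in one compact set. By regularity, $\langle\varphi_n^+-\varphi_n^-\rangle$ decreases to zero pointwise. By Dini's theorem on $G\backslash L$, it does so uniformly. Since $U$ is positive, it suffices to treat continuous $\varphi$.

By (2.4) and uniform approximation, we may then take $\varphi=\psi(x)e^{2\pi ik\cdot y}$, with $\psi$ smooth and compactly supported and $k\in\mathbb Z^d$. The case $k=0$ is Appendix B. For $k\ne0$ we have $\langle\varphi\rangle=0$ and $U\varphi=e^{2\pi ik\cdot y}v(x)$, where
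$$
v(x)=\sum_w\nu_w\,\psi(g_w^{-1}x)\exp\big(-2\pi i\,e^t\,Ok\cdot b_w\big).
$$

*An oscillatory integral.* Let $A$ be skew-symmetric and $\gamma_s=(s,e^{sA})$. We claim that, uniformly in $O$,
$$
\int_0^1|v(\gamma_sx)|^2\,ds\to0\qquad(t\to\infty).\tag{C1}
$$
Let $\omega,\omega'$ be independent sequences with letter law $\nu$, and let $X,X'$ be the corresponding points. Expanding the square gives the expectation of a sum, over prefixes $w$ of $\omega$ and $w'$ of $\omega'$, of terms
$$
\int_0^1 a(s)\exp\big(-2\pi i\,e^t\Theta(s)\big)\,ds,\qquad \Theta(s)=e^s\,(e^{sA}Ok)\cdot(b_w-b_{w'}).
$$
Here $a(s)=\psi(g_w^{-1}\gamma_sx)\overline{\psi(g_{w'}^{-1}\gamma_sx)}$. The functions $a$, $a'$ and $\Theta''$ are uniformly bounded. Only prefixes with $t_w,t_{w'}=t+O(1)$ contribute. There are boundedly many of them, and they satisfy $b_w-b_{w'}=X-X'+O(e^{-t})$. Also
$$
\Theta'(s)=n(s)\cdot(b_w-b_{w'}),\qquad n(s)=e^s(1+A)e^{sA}Ok,\qquad |n(s)|\ge1.
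$$

Divide $[0,1]$ into intervals $[s_0,s_0+\eta]$. There is a constant $C_1$ with the following property. If $|n(s_0)\cdot(X-X')|\ge C_1\eta$ and $t$ is large, then $|\Theta'|\ge\eta$ on that interval. Integration by parts then bounds its contribution by $C\eta^{-2}e^{-t}$. Otherwise we use the trivial bound $C\eta$. Thus the upper limit in (C1) is at most
$$
C\sup_{|n|=1}\mathbb P\big(|n\cdot(X-X')|\le C_1\eta\big).
$$
This tends to zero with $\eta$, because $\mu_q$ vanishes on hyperplanes and the sphere is compact. So (C1) holds. The choice $A=0$ proves (b).

*The non-lattice case.* Now choose $A$ so that $\gamma_s\in G$ for all $s$. The function $V=|v|=|U\varphi|$ is continuous and vanishes for very negative $t$, so $V=U(V-PV)$. From $U\varphi=\varphi+PU\varphi$ we get $V-PV\le|\psi|$. Hence, when $T$ lies beyond the support of $\psi$,
$$
V\le U\big(\theta_T(V-PV)\big).
$$
Appendix B and (3.4) now give
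$$
\limsup_{t\to\infty}\ \sup_OV\le\frac1\chi\sup_x\int_{T-t_+\le t(gx)\le T+1}V(gx)\,dg.
$$
Substitute $\gamma_sg$ for $g$ and average over $0\le s\le1$. The right side is then at most
$$
C\sup_{t(x')\ge T-t_+-1}\int_0^1V(\gamma_sx')\,ds.
$$
By (C1) this tends to zero as $T\to\infty$, which proves (c). $\square$

## Appendix D

We prove Theorem 2. Sums over words run over $W_l$. We use that $\mu=\sum_wp_wS_w\mu$, that $\sum_wp_w^u\asymp l^{\tau(u)}$ for each $u$, and that each $S_wK$ meets boundedly many cells. We write $w\sim Q$ when $S_wK$ meets $Q$.

**Part (a).** Under the open set condition each cell meets boundedly many $S_wK$. The argument for (2.3) shows that $\mathcal I_q(\Gamma)$ differs by $O(1)$ from the Rényi entropy of $(p_w)$. For $q\neq1$ that entropy is $D_qt+O(1)$, which excludes (A).

For $q=1$ assume only weak separation. Let $J(t)=\mathcal I_1(t,1,0)$, and let $w$ be the prefix of $\omega$ in $W_l$. Given the cell containing $X$, the random map $S_w$ takes boundedly many values. So $\mathcal H(S_w)\le J(t)+C$. Given $S_w$, the point $X$ has law $S_w\mu$. With (2.3) this yields
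$$
J(t+s)\le J(t)+J(s)+C.
$$
Iterating and using $J(nt)/(nt)\to D_1$, we get $J(t)\ge D_1t-C$.

**Part (c).** At most $Cl^{-d}$ cells meet $K$, so $\mathcal I_q\le dt+C$. This settles $q>1$, and also $q=0$, since $f(0)=D_0$. For $0<q<u<1$, Hölder's inequality and $Z_u\le C\sum_wp_w^u$ give
$$
Z_q\le C\,l^{-d(1-q/u)+q\tau(u)/u}.
$$
At $u=q$ the exponent equals $\tau(q)$ and has derivative $(f(q)-d)/q>0$. Taking $u$ slightly above $q$ shows that $F\to0$.

**Part (b).** Let $\mathbb E_b$ be the average over $b=(b_1,\dots,b_N)$ in a fixed ball. We use the transversality estimate of Falconer and Solomyak [23]: for words $v,w$ with different first letters,
$$
\mathbb P_b\big(|b_v-b_w|\le\delta\big)\le C\delta^d.\tag{D1}
$$
To check it, add $\xi$ to $b_{v_1}$ and subtract $\xi$ from $b_{w_1}$. Then $b_v-b_w$ changes by $(2+B)\xi$, where $\|B\|\le2r/(1-r)<2$ and $r=\max_i r_i$. Fubini's theorem gives (D1).

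Let $M_w$ be the sum of $p_v$ over those $v\in W_l$ with $v_1\ne w_1$ and $\operatorname{dist}(S_vK,S_wK)\le\sqrt d\,l$. Then
$$
\mathbb E_bM_w\le Cl^d,\qquad \mu(Q)-\mu^{(w_1)}(Q)\le M_w\quad\text{if }w\sim Q.\tag{D2}
$$
For $q\ge1$, Section III C shows that $\sum_nz_n^*<\infty$ implies (B). By Lemma 1(b), it is enough to obtain summable bounds for $|z|$ at the scales $t=n-c_0$.

*The case $1<q\le2$.* Subadditivity of $a\mapsto a^{q-1}$ gives
$$
E(Q)\le\sum_i\mu^{(i)}(Q)\big(\mu(Q)-\mu^{(i)}(Q)\big)^{q-1}.
$$
Hence $|z|\le l^{-\tau(q)}\sum_wp_wM_w^{q-1}$. By Jensen's inequality the $b$-average of this bound is at most $Cl^{(q-1)(d-D_q)}$, which is summable.

*The case $q=1$.* Put $\beta_{wQ}=p_wS_w\mu(Q)$. For $0<\gamma<1$, (A2), (D2) and the inequality $\ln(1+a)\le a^\gamma/\gamma$ give
$$
|z|\le\mathcal H(\omega_1|Q(X))\le\sum_{\beta_{wQ}>0}\beta_{wQ}\ln\Big(1+\frac{M_w}{\beta_{wQ}}\Big)\le C\sum_wp_w^{1-\gamma}M_w^\gamma.
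$$
The $b$-average is at most $Cl^{\tau(1-\gamma)+d\gamma}$. The exponent is positive for small $\gamma$, because $\tau'(1)=f(1)<d$. So for almost every $b$ the order $1$ is renormalizable and $\mathcal H(\omega_1|X)=0$. In particular,
$$
\mathcal I_1=f(1)\,t+O(1).\tag{D3}
$$

*The case $0\le q<1$.* Give the letters of $\omega$ the law $\nu$, and let $w$ be the prefix of $\omega$ in $W_l$. Since $f(q)<d$, (D3) applies to $\mu_q$. So for almost every $b$ we have $\mathcal H(Q(X))=f(q)t+O(1)$. Wald's identity gives $\mathcal H(w)=f(q)t+O(1)$, and $\mathcal H(Q(X)|w)\le C$. Hence $\mathcal H(w|Q(X))\le C$.

Let $\nu_Q^*=\max_{w\sim Q}\nu_w$. By Jensen's inequality,
$$
C\ge\mathcal H(w|Q(X))\ge\sum_Q\mu_q(Q)\ln\frac{\mu_q(Q)}{\nu_Q^*}\ge-\ln\sum_Q\nu_Q^*.
$$
If $w$ attains $\nu^*_Q$, then some cell $Q'\sim w$ has $\mu(Q')\ge cp_w$. Each $Q'$ arises in this way from boundedly many $Q$. Since $\nu_w\asymp p_w^ql^{-\tau(q)}$, we get $F\ge c\sum_Q\nu_Q^*\ge c$. This excludes (A).

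*The case $q>2$, $d=1$.* Cancel common prefixes and apply (D1) and the Borel–Cantelli lemma. For a small fixed $\delta$ and almost every $b$, all distinct words of the same large length $n$ satisfy $|b_v-b_w|\ge\delta^n$. So the system is exponentially separated.

Shmerkin's theorem [6, Theorem 6.6] states the following for such systems. If $\mu'$ is the self-similar measure with any weights, $\tilde\tau$ is the corresponding function $\tau$, and $u>1$, then
$$
\sum_Q\mu'(Q)^u=l^{\min(u-1,\ \tilde\tau(u))+o(1)}.
$$
We apply it with $\mu'=\mu_{1-\eta}$ and $u=q/(1-\eta)$. Then $\tilde\tau(u)=\tau(q)-u\tau(1-\eta)$, which is less than $u-1$ for small $\eta>0$.

Put $N_Q=\big(\sum_{w\sim Q}p_w^{1-\eta}\big)^{1/(1-\eta)}$. The inner sum is at most $Cl^{\tau(1-\eta)}$ times the $\mu'$-mass of boundedly many cells near $Q$. Therefore
$$
\sum_QN_Q^q\le l^{\tau(q)-o(1)}.\tag{D4}
$$

Let $w$ be a heaviest word with $w\sim Q$, so that $\mu(Q)\le p_w^\eta N_Q^{1-\eta}$. Put $\lambda=\eta q/(q-1+\eta)\in(0,1)$. It satisfies $\eta(q-\lambda)=\lambda(q-1)$ and $(1-\eta)(q-\lambda)=q(1-\lambda)$. By (D2),
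$$
E(Q)\le q\,\mu(Q)^{q-1}\big(\mu(Q)-\mu^{(w_1)}(Q)\big)\le q\,\mu(Q)^{q-\lambda}M_w^\lambda\le q\,(N_Q^q)^{1-\lambda}\big(p_w^{q-1}M_w\big)^\lambda.
$$
Hölder's inequality and (D4) give
$$
|z|\le l^{-o(1)}\Big(l^{-\tau(q)}\sum_wp_w^{q-1}M_w\Big)^{\lambda}.
$$
The bracket has $b$-average at most $Cl^{1+\tau(q-1)-\tau(q)}$. By concavity, $\tau(q)-\tau(q-1)\le D_q<1$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $b$ the bracket is eventually at most $l^{(1-D_q)/2}$ along our scales. So $\sum_nz_n^*<\infty$. $\square$

## Appendix E

We prove Proposition 3. All orders are renormalizable by Theorem 2(a). Also $0<D_0<1$, the set $K$ is Lebesgue null, and $\bar F$ does not depend on $O=\pm1$.

Let $\delta$ be the least distance between two of the sets $S_iK$. Then $z=0$ for $l<\delta$. So there is $T_1$, independent of $q$, such that $m=m_T$ for all $T\ge T_1$. For $0\le t\le h$ and $q\neq1$, take $T=T_1+t$ in (3.6):
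$$
m(t)=\frac h\chi\sum_n\kappa(nh-T_1)\,e^{\tau(q)(t+nh)}\,\bar Z_q(t+nh).\tag{E1}
$$
The sum is finite. For each $t$ the right side is real analytic in $q>0$ and continuous at $q=0$. It therefore suffices to show that $m$ is not constant at $q=0$. Indeed, if $m(t)\ne m(t')$ at $q=0$, then the zeros of $q\mapsto m(t)-m(t')$ cannot accumulate in $[0,\infty)$.

Let $\lambda_1,\lambda_2,\dots$ be the lengths of the bounded gaps of $K$. Then
$$
\bar Z_0=\frac{\operatorname{Leb}(K+[0,l])}{l}=1+\frac1l\sum_j\min(\lambda_j,l).
$$
A gap shorter than $\delta$ has both ends in one set $S_iK$, so it is the image under $S_i$ of a gap of $K$. Hence every gap length equals $r_w$ times one of the finitely many gap lengths that are at least $\delta$. The numbers $\ln\lambda_j$ thus take finitely many values modulo $h$.

On an interval of $t$ that avoids the values $-\ln\lambda_j$ modulo $h$, formula (E1) reads
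$$
m(t)=\alpha\,e^{(1-D_0)t}+\beta\,e^{-D_0t}
$$
with constants $\alpha,\beta$. Since $0<D_0<1$, this is not a positive constant.

Finally, if (3.3) converged for some choice of offsets, then (3.1) would force the continuous periodic function $R_q$ to be constant. $\square$

## References

[1] P. Jizba and T. Arimitsu, *The world according to Rényi: thermodynamics of multifractal systems*, Ann. Phys. **312** (2004) 17; cond-mat/0207707.

[2] A. Rényi, *On the dimension and entropy of probability distributions*, Acta Math. Acad. Sci. Hungar. **10** (1959) 193.

[3] Y. Peres and B. Solomyak, *Existence of $L^q$ dimensions and entropy dimension for self-conformal measures*, Indiana Univ. Math. J. **49** (2000) 1603.

[4] D.-J. Feng and H. Hu, *Dimension theory of iterated function systems*, Comm. Pure Appl. Math. **62** (2009) 1435.

[5] M. Hochman, *On self-similar sets with overlaps and inverse theorems for entropy*, Ann. of Math. **180** (2014) 773.

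[6] P. Shmerkin, *On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions*, Ann. of Math. **189** (2019) 319.

[7] J. Barral and D.-J. Feng, *On multifractal formalism for self-similar measures with overlaps*, arXiv:2002.02319.

[8] OpenAI, *The entropy-rate dimension formula for self-similar measures on the line*, preprint (2026), github.com/openai/math; S. Kittle and C. Kogler, *The exact overlaps conjecture for self-similar measures on the real line*, arXiv:2610.10511.

[9] S. P. Lalley, *The packing and covering functions of some self-similar fractals*, Indiana Univ. Math. J. **37** (1988) 699.

[10] K. J. Falconer, *On the Minkowski measurability of fractals*, Proc. Amer. Math. Soc. **123** (1995) 1115.

[11] D. Gatzouras, *Lacunarity of self-similar and stochastically self-similar sets*, Trans. Amer. Math. Soc. **352** (2000) 1953.

[12] K.-S. Lau and J. Wang, *Mean quadratic variations and Fourier asymptotics of self-similar measures*, Monatsh. Math. **115** (1993) 99.

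[13] L. Olsen, *Empirical multifractal moment measures and moment scaling functions of self-similar multifractals*, Math. Proc. Cambridge Philos. Soc. **133** (2002) 459.

[14] G. Boore, *The $q$th packing moments and the packing $L^q$-spectra of directed graph self-similar measures*, arXiv:1704.07252.

[15] J. Li and T. Sahlsten, *Trigonometric series and self-similar sets*, arXiv:1902.00426.

[16] A. Rapaport, *On the Rajchman property for self-similar measures on $\mathbb R^d$*, Adv. Math. **403** (2022); arXiv:2104.03955.

[17] J. E. Hutchinson, *Fractals and self-similarity*, Indiana Univ. Math. J. **30** (1981) 713.

[18] K. J. Falconer, *Generalized dimensions of measures on self-affine sets*, Nonlinearity **12** (1999) 877.

[19] Y. Peres, K. Simon and B. Solomyak, *Self-similar sets of zero Hausdorff measure and positive packing measure*, Israel J. Math. **117** (2000) 353.

[20] S. Kombrink and S. Winter, *Lattice self-similar sets on the real line are not Minkowski measurable*, arXiv:1801.08595.

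[21] J. C. Baez, *Rényi entropy and free energy*, arXiv:1102.2098.

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Chapter XI.

[23] K. J. Falconer, Math. Proc. Cambridge Philos. Soc. **103** (1988) 339; B. Solomyak, ibid. **124** (1998) 531.
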